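# Multiplicative Weight Updates Can Learn to Collude in Finitely Repeated Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The EINR algorithm of Chhablani, Sullins and Kash runs Hedge on the normal form of a game tree, and it applies to finitely repeated games. We show that on these games it can stay far from backward induction. We study two-player self-play from the uniform strategy, with exact expected utilities and a constant learning rate $\eta$. In the $N$-stage prisoner's dilemma with additive costs and benefits, every iterate is far from equilibrium for $2^{\Omega(N)}/\eta$ iterations, while CFR with regret matching reaches equilibrium in one. Our main result is a folk theorem showing that in other games the failure is permanent. Take any finite stage game and any pure action profile $c$, and give each player sufficiently many distinguishable copies of one suitable strictly dominated action. Then for every $N$ and every $\eta$ below a constant, the probability that $c$ is played in all stages before the last converges to one. The number of copies does not depend on $N$, and $O(N/\eta)$ iterations suffice for any fixed accuracy. The outcome is enforced by trigger strategies that arise from the dynamics alone.

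## KEYWORDS

Repeated games; Multiplicative weights update; Algorithmic collusion; Lower bounds

## 1 INTRODUCTION

Multiplicative weights can be run over all pure strategies of an extensive form game at a cost per iteration linear in the size of the tree [4, 8, 11]. Chhablani, Sullins and Kash [8] call their implementation EINR. They extend it to simultaneous moves and point out that this covers finitely repeated games. They also give evidence that it has advantages over Counterfactual Regret Minimization (CFR) [18]. It does not have to unlearn early judgments about a subtree, it finds better outcomes in a cooperative game, and with a large learning rate it appears to behave like backward induction on tic-tac-toe.

How far can such observations be turned into guarantees? Finitely repeated games are a natural test. If the stage game is solvable by iterated strict dominance, backward induction prescribes its unique equilibrium after every history, and Hedge run on the stage game finds that equilibrium. *We show that Hedge run on the repeated game can miss it for exponentially long, or forever.*

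The cause is the counterfactual weighting of utilities. A player learns at a history at a rate proportional to the probability that the *opponent* plays toward it. After an action that the opponent rarely takes, the player therefore remains close to uniformly random. In the prisoner's dilemma a random opponent is attractive, and the players keep cooperating while there is one to be found. In other games a random opponent is a punishment. Deviations then stay rare, so the punishment is never unlearned.

Our contributions, all for two players who start from the uniform strategy, are the following.

(1) In every $N$-stage repeated game with stage payoffs in $[0,1]$, a player's average payoff over $T$ iterations is at least the payoff of uniform play, less $O(1+\log(1+\eta TN)+\eta N^2)$ (Theorem 1). In the additive prisoner's dilemma, approaching equilibrium takes $2^{\Omega(N)}/\eta$ iterations for every $\eta$ (Corollary 1). CFR with regret matching takes one (Section 5).

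(2) We give explicit payoff conditions under which duplicating a dominated action sufficiently often makes EINR learn a trigger strategy, for all $N$ and all $\eta$ below a constant (Theorem 2). A three-quantity Cournot duopoly meets them, and the firms learn to share the monopoly output in all stages before the last.

(3) Every pure profile of every finite stage game can be made the limit of play in those stages by adding strictly dominated actions (Corollary 2).

### 1.1 Related Work

Calvano et al. [7] observed collusion with punishments in simulations of Q-learning. The closest theorem to our main result is the folk theorem of Ashkenazi-Golan et al. [3] for Q-learning and replicator-type dynamics in discounted games with finite recall. It is local: the learners start near the target equilibrium, so the punishments are present from the start. Bertrand et al. [6] prove that optimistically initialized Q-learners with one step of memory learn to cooperate in the prisoner's dilemma. Our learners start from the uniform strategy and reach outcomes that need not be subgame perfect. In exchange, we modify the stage game. The equilibria involved are those of the Nash folk theorem of Benoît and Krishna [5]. In the other direction, Nisan and Zerah [15] rule out collusion in a pricing game for a class of learners that avoid dominated actions.

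For the finitely repeated prisoner's dilemma, Cressman [9] proved that the replicator dynamics converges to defection. Nachbar [13] saw long cooperative transients in simulations. Corollary 1 proves an exponential lower bound on the transient for Hedge on the full strategy space. Exhausting an opponent's capacity by random play is an idea from the study of repeated games played by automata [14, 17]. Here the capacity is a relative entropy that the learning rule limits.

That selection stalls off the path of play, so that evolutionary dynamics can reach imperfect equilibria, is known from Gale et al. [12] and Cressman and Schlag [10]. What we add is control of the whole trajectory from the uniform start, in trees of unbounded depth. Other lower bounds for multiplicative weights rest on complexity assumptions [1] or on specially built potential games [2]. The latter work also steers a uniform initialization with very negative payoffs, a device we use in Corollary 2.

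## 2 BACKGROUND

### 2.1 Repeated Games

A stage game has two players $i$ and $-i$ with finite action sets $A_i$. We write $u_i(a,b)$ for the payoff of $i$ when $i$ plays $a$ and $-i$ plays $b$. The game is *normalized* if each $u_i$ takes values in an interval of length 1.

In the $N$-stage repetition, both players observe all past actions and payoffs are summed. A history $h$ is a sequence of action profiles, and $h.(a,b)$ extends it by one stage, with the action of $i$ listed first. A pure strategy chooses an action at every nonterminal history. For a behavior strategy $\sigma_i$, the reach probability $\pi_i(h)$ is the product of the probabilities of $i$'s actions in $h$. The expected payoff from the stages after $h$ is $U_i(\sigma_i,\sigma_{-i}\mid h)$. We omit $h$ at the root.

### 2.2 Hedge and EINR

At iteration $t=0,1,\dots$, Hedge gives the pure strategy $r$ probability

$$p_i^t(r)\propto\exp\Big(\eta\sum_{s<t}U_i(r,\sigma_{-i}^s)\Big),\tag{1}$$

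where $\sigma_i^s$ is the behavior strategy induced by $p_i^s$. Thus $\sigma_i^0$ is uniform at every history. We also write $\sigma^0$ for a uniformly random stage action.

**Definition 1.** *The weight of iteration $s$ and the clock of player $i$ at $h$ are*

$$w_i^s(h)=\eta\,\pi_{-i}^s(h),\qquad \tau_i^t(h)=\sum_{s<t}w_i^s(h).$$

Theorem 1 and Corollary 1 of [8] compute $\sigma_i^t$ by a recursion over the tree. After taking logarithms and removing the payoffs already collected, it reads as follows. Put $W_i^t=0$ at terminal histories, and elsewhere

$$Q_i^t(h,a)=\sum_{b}\Big[\tau_i^t(h.(a,b))\,u_i(a,b)+W_i^t(h.(a,b))\Big],\tag{2}$$

$$W_i^t(h)=\ln\Big(\frac1{|A_i|}\sum_a e^{Q_i^t(h,a)}\Big),\qquad \sigma_i^t(a\mid h)\propto e^{Q_i^t(h,a)}.\tag{3}$$

For a behavior strategy $y$ of player $i$, define its relative entropy below $h$ by $K(y\mid h)=0$ at terminal histories and

$$K(y\mid h)=\mathrm{KL}\big(y(\cdot\mid h)\,\|\,\sigma^0\big)+\sum_a y(a\mid h)\sum_b K(y\mid h.(a,b)).$$

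**Lemma 1.** *For every history $h$,*

$$\sum_{s<t}w_i^s(h)\,U_i(\sigma_i^0,\sigma_{-i}^s\mid h)\le W_i^t(h)=\sum_{s<t}w_i^s(h)\,U_i(\sigma_i^t,\sigma_{-i}^s\mid h)-K(\sigma_i^t\mid h).$$

Proof. By the Gibbs variational principle, $W_i^t(h)$ is the maximum of $\sum_a y(a)Q_i^t(h,a)-\mathrm{KL}(y\|\sigma^0)$ over distributions $y$, and $\sigma_i^t(\cdot\mid h)$ attains it. Backward induction with (2) shows that $W_i^t(h)$ is the maximum of $\sum_{s<t} w_i^s(h)U_i(y,\sigma_{-i}^s\mid h)-K(y\mid h)$ over behavior strategies, and that $\sigma_i^t$ attains it. Taking $y=\sigma_i^0$ gives the inequality. □

## 3 EXPONENTIALLY LONG COOPERATION

We first show that a player who acts at random soon reaches a part of the tree where the opponent has learned almost nothing.

**Theorem 1.** *Consider a normalized stage game with $|A_i|=n\ge2$, and any $\eta>0$ and $N,T\ge1$. Let*

$$\bar u=u_i(\sigma^0,\sigma^0),\quad v=\min_b u_i(\sigma^0,b),\quad k_T=\lceil\log_n(1+\eta TN)\rceil,$$

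*and put $\Phi_T=N\bar u-(\bar u-v)k_T-1$. Then*

*(a) $U_i(\sigma_i^0,\sigma_{-i}^t)\ge\Phi_T$ for every $t\le T$;*

*(b) $\frac1T\sum_{t<T}U_i(\sigma_i^{t+1},\sigma_{-i}^t)\ge\Phi_T$;*

*(c) $\frac1T\sum_{t<T}U_i(\sigma_i^{t},\sigma_{-i}^t)\ge\Phi_T-\eta N^2/8$.*

Proof. Lemma 1 at the root gives $K(\sigma_{-i}^t)\le\eta TN$. Write $K(\sigma_{-i}^t)=\sum_kK_k$, where

$$K_k=\sum_{|h|=k}\pi_{-i}^t(h)\,\mathrm{KL}\big(\sigma_{-i}^t(\cdot\mid h)\,\|\,\sigma^0\big).$$

If $i$ plays uniformly, a history $h$ of length $k$ has probability $n^{-k}\pi_{-i}^t(h)$. By the inequalities of Pinsker and Jensen, the expected total variation distance of the opponent's next move from uniform is at most $(n^{-k}K_k/2)^{1/2}$. By Cauchy–Schwarz, these distances sum over $k\ge k_T$ to at most $(n^{-k_T}\eta TN)^{1/2}\le1$. Each of these stages pays at least $\bar u$ minus that distance, and each earlier stage pays at least $v$. This proves (a).

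Let $Z_t$ be the average over $r$ of the right side of (1). Jensen's inequality and (a) give $\ln Z_T\ge\eta T\Phi_T$. Moreover,

$$\ln\frac{Z_{t+1}}{Z_t}=-\ln\mathbb E_{r\sim p_i^{t+1}}e^{-\eta U_i(r,\sigma_{-i}^t)}=\ln\mathbb E_{r\sim p_i^{t}}e^{\eta U_i(r,\sigma_{-i}^t)}.$$

The middle expression is at most $\eta U_i(\sigma_i^{t+1},\sigma_{-i}^t)$ by Jensen's inequality. The last is at most $\eta U_i(\sigma_i^t,\sigma_{-i}^t)+\eta^2N^2/8$ by Hoeffding's lemma. Summing over $t$ gives (b) and (c). □

The coefficient of $\log T$ cannot be improved. Give both players actions $\{0,1\}$. Player 1 earns 1 when player 2 plays 0, player 2 earns 1 when playing 1, and all other payoffs are 0. By induction on $t$, player 1 stays uniform and player 2 plays 0 after $k$ stages with probability $1/(1+e^{\eta t2^{-k}})$. For $1\le\eta t\le2^N$, player 1 earns $N/2-\frac12\log_2(\eta t)+O(1)$, and here $\bar u-v=\frac12$.

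Now consider the prisoner's dilemma in which cooperating costs the cooperator $\alpha\in(0,\frac12)$ and gives the other player $1-\alpha$. Every Nash equilibrium of its finite repetition has defection throughout the path of play [16]. Put $\theta=(1-2\alpha)/(1-\alpha)$.

**Corollary 1.** *(a) Averaged over iterations $t<T$, the expected fraction of cooperative moves is at least*

$$\frac12-\frac{k_T}{2\theta N}-\frac{1/N+\eta N/8}{1-2\alpha}.$$

*(b) Fix $0<\epsilon<\theta$ and let $N$ be large in terms of $\alpha$ and $\epsilon$. For any $\eta>0$ and $T\ge 1$ with $\eta T\le2^{(\theta-\epsilon)N}$, every $p_i^t$ with $t\le T$ is at total variation distance at least $\epsilon/3$ from every Nash equilibrium strategy. Also $\sum_{t=0}^Tf^t\ge\epsilon T/5$, where $f^t$ is the probability that some player cooperates at some stage under $\sigma^t$.*

Proof. Here $\Phi_T=(1-\alpha)(\theta N-k_T)/2-1$. The two payoffs sum to $1-2\alpha$ times the number of cooperative moves, so (a) follows from Theorem 1(c).

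In (b) we have $\Phi_T\ge(1-\alpha)N(\epsilon/2-o(1))$. Uniform play earns at most 0 against an equilibrium strategy. Its payoffs against pure strategies lie in an interval of length $(1-\alpha)N$. Theorem 1(a) therefore gives the distance bound.

Let $z$ be the terminal history with no cooperation. Then

$$U_1(\sigma_1^{t+1},\sigma_2^t)\le(1-\alpha)N\big(1-\pi_1^{t+1}(z)\pi_2^t(z)\big)\le(1-\alpha)N(f^{t+1}+f^t),$$

and Theorem 1(b) gives the last claim. □

For example, when $\eta=o(1/N)$ and $T=2^{o(N)}$, at least a $\frac12-o(1)$ fraction of all moves are cooperative.

## 4 A FOLK THEOREM FROM THE UNIFORM START

We now turn to games in which a random opponent is harmful. Let $G$ be a stage game with action sets $B_i\cup\{x_i\}$, where $x_i\notin B_i$, and fix target actions $c_i\in B_i$. We drop the subscripts on $c$ and $x$ when position determines them. For $a\ne c_i$, define

$$\gamma_i(a)=u_i(c,x)-u_i(a,x),\qquad \delta_i(a)=u_i(a,c)-u_i(c,c),$$

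$$\kappa_i=\min_{b\in B_{-i}}u_i(c,b)-u_i(c,x).$$

Thus $\gamma_i(a)$ is the advantage of $c$ over $a$ against $x$, and $\delta_i(a)$ is the temptation to deviate to $a$. The number $\kappa_i$ measures the harm done by an opponent who plays $x$. Put $g_i=\gamma_i(x)$ and $g_i'=-\delta_i(x)$.

**Definition 2.** *The action $x$ supports $c$ in $G$ if the following hold.*

*(C1) $c_i$ strictly dominates $x_i$ for both $i$.*

*(C2) $\min\{\gamma_i(a),\kappa_i\}>\max\{\delta_i(a),0\}$ for both $i$ and every $a\ne c_i$.*

*(C3) Either $G$ is symmetric with $c_1=c_2$ and $x_1=x_2$, or $g_1=g_2$ and $g_1'=g_2'\ge3g_1$.*

In both cases of (C3) we can write $g=g_i$ and $g'=g_i'$. Let $G_m$ be the game in which each $x_i$ is replaced by a set $X_i$ of $m$ copies. The copies have identical payoffs, but histories record which copy was played.

**Theorem 2.** *Let $G$ be normalized and let $x$ support $c$. There are $m_0$ and $\beta>0$, depending only on $G$, such that the following holds for all $m\ge m_0$, $N\ge2$, $0<\eta\le1$ and $t\ge0$ when EINR is run on the $N$-stage repetition of $G_m$.*

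*(a) Under $\sigma^t$, the probability that $(c_1,c_2)$ is played in each of the first $N-1$ stages is at least*

$$1-\exp\Big(-\beta\Big(\eta t-\frac{2N\ln m}{g}\Big)\Big).$$

*(b) Suppose that play first departs from $(c_1,c_2)$ in a stage where player $-i$ deviates. At every subsequent nonterminal history, $\sigma_i^t$ is within total variation distance $O(m^{-1/2}\ln m)$ of uniform. The constant depends only on $G$.*

The proof is in the appendix, and we outline it here. Put $\Lambda=(\ln m)/g$, and consider a history at which only $c$ has been played and the clock reads $\tau$. The advantage of $c$ over another action $a$ develops in three phases.

- While $\tau\le\Lambda$, the opponent mostly plays copies of $x$, and $c$ gains on $a$ at rate $\gamma_i(a)$.
- Around $\tau=\Lambda$, the action $c$ overtakes the $m$ copies and the clock of the next stage starts. The temptation now erodes the lead at rate $\delta_i(a)$.
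- Around $\tau=2\Lambda$, the next stage has also switched to $c$. Deviating now exchanges a trained opponent for a random one, which costs at least $\kappa_i$ per unit of clock time.

The advantage is therefore at least

$$F_a(\tau)=\gamma_i(a)\min\{\tau,\Lambda\}-\delta_i(a)(\tau-\Lambda)_++\kappa_i(\tau-2\Lambda)_+,\tag{4}$$

up to lower order terms. By (C2) this is at least a constant times $\tau$. Deviations then have small total probability over all iterations, which keeps the opponent's clock nearly stopped after them. The main difficulty is to bound the errors independently of $N$, because the deviator's own clock in those subgames grows without bound.

**Corollary 2.** *Let $H$ be any finite two-player game with payoffs in $[0,1]$, and let $c$ be any pure profile. One can add finitely many actions to $H$, each strictly dominated by every original action of its player, with the following effect. For every $N\ge2$ and $0<\eta\le1/10$, the probability that EINR plays $c$ in each of the first $N-1$ stages tends to 1. It exceeds $1-\epsilon$ from iteration $O((N+\ln(1/\epsilon))/\eta)$ onward, with a constant depending only on $H$ and $c$.*

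Proof. Let $B_i$ be the original action sets. For $a\in B_i\setminus\{c_i\}$ and $b\in B_{-i}$, set

$$u_i(c,x)=-2,\quad u_i(a,x)=-4,\quad u_i(x,x)=-5,\quad u_i(x,b)=u_i(c,b)-9.$$

Every original action strictly dominates $x_i$. We have $g=3$, $g'=9$, $\gamma_i(a)=2$, $\kappa_i\ge2$ and $\delta_i(a)\le1$, so $x$ supports $c$. Divide the payoffs by 10, multiply $\eta$ by 10, and apply Theorem 2 with $m=m_0$. □

The added actions leave the Nash equilibria of the stage game unchanged. The profile $c$ may itself consist of actions that are strictly dominated in $H$.

### 4.1 A Cournot example

Some standard games already contain a supporting action. Two firms choose quantities in $\{3,4,12\}$, and the price net of cost is 12 minus total output. The row firm's profits are as follows.

| | 3 | 4 | 12 |
|---|---|---|---|
| **3** | 18 | 15 | −9 |
| **4** | 20 | 16 | −16 |
| **12** | −36 | −48 | −144 |

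Iterated strict dominance leaves only $(4,4)$, so the unique subgame perfect equilibrium of the repeated game always plays it. Take $c=3$, half the monopoly output, and $x=12$. Then $\gamma(4)=7$, $\delta(4)=2$ and $\kappa=24$, so $x$ supports $c$.

Suppose there are enough distinguishable ways to flood the market and $\eta\le1/164$. By Theorem 2, the firms learn to share the monopoly output in all stages before the last. A firm that deviates faces a flooded market with high probability in each remaining stage.

## 5 COMPARISON TO CFR

Section 4 of [8] gives a game in which EINR is faster than CFR with Hedge as its local learner. Against CFR with its usual learner, regret matching, the prisoner's dilemma gives a separation in the other direction.

**Proposition 1.** *In the repeated prisoner's dilemma of Section 3, CFR with regret matching and simultaneous updates, started from the uniform strategy, defects at every history from iteration 1 onward.*

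Proof. When neither strategy depends on past actions, the counterfactual value of defecting at $h$ exceeds that of cooperating by $\alpha\pi_{-i}(h)$. After the uniform iteration, defection therefore has positive regret and cooperation has negative regret at every history. So both players defect everywhere in iteration 1. From then on the regret increments are zero for defection and nonpositive for cooperation. □

Regret matching normalizes the regrets at each history, so small reach probabilities do not slow it here. By Corollary 1, EINR needs $2^{(\theta-o(1))N}/\eta$ iterations. For constant $\eta$ this is exponential in the number of stages, or polynomial in the number $4^N$ of leaves.

No bound of this form, valid for all $\eta$, can have an exponent above 1. With $\eta=N2^N/\alpha$, Equations (2) and (3) show that $\sigma_i^1$ cooperates with probability at most $e^{-2N}$ at each history. Hence $p_i^1$ puts mass at least $1-2^Ne^{-2N}$ on strategies equivalent to always defecting. Since $\theta\to1$ as $\alpha\to0$, the exponent in Corollary 1 is nearly tight when cooperation is cheap.

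## 6 CONCLUSION

EINR inherits the regret guarantee of Hedge, but on repeated games that guarantee cannot be strengthened to convergence to the backward induction outcome. This holds even when the stage game is dominance solvable.

Several questions remain. Our proof needs a very large number of copies, which we have not optimized, and we do not know whether a small stage game gives permanent collusion for every $N$. Theorem 2 treats pure target profiles and says nothing about the last stage on the path of play. Finally, we have not determined the exact exponent for the prisoner's dilemma at a fixed $\alpha$, or an upper bound on its convergence time at a small learning rate.

## A PROOF OF THEOREM 2

Fix $G$ and let $m$ be large. Constants in $O(\cdot)$ depend only on $G$. The notation $o(\cdot)$ refers to $m\to\infty$ and is uniform in $N$, $\eta$, the iteration and the history. Put

$$\lambda=\ln m,\quad \Lambda=\lambda/g,\quad \mu=\lambda/20,\quad q=m^{-1/2},\quad b_*=\max_i|B_i|,\quad \varepsilon=b_*q\lambda/2.$$

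Let $g_0=\min_{i,b}(u_i(c,b)-u_i(x,b))$. By (C1), $0<g_0\le g,g'\le1$. Define $\beta$ by

$$2\beta=\min_{i,\ a\ne c_i}\Big\{\gamma_i(a),\ \frac{\gamma_i(a)-\delta_i(a)}2,\ \kappa_i-\delta_i(a),\ \frac{gg_0}{22}\Big\}.$$

It is positive by (C2).

Subtracting a constant from $u_i$ changes no iterate, so we assume $u_i(\sigma^0,\sigma^0)=0$ in $G_m$. Then $|u_i|\le1$ and

$$u_i(x,x)=O(1/m),\qquad u_i(c,x)=g+O(1/m),$$

$$u_i(a,\sigma^0)=u_i(a,x)+O(1/m)\le g+O(1/m)\quad\text{for all }a.\tag{5}$$

### A.1 Subgames with a Small Clock

Exchanging two labels of $X_i$ at one stage is a symmetry of the repeated game that fixes the initial strategies. Hence all copies have the same probability at each history and iteration.

Let $\omega_i^t(h)=\max_aQ_i^t(h,a)-\min_aQ_i^t(h,a)$. If $\omega=\omega_i^t(h)\le\lambda/2$, then

$$\max_a\sigma_i^t(a\mid h)\le q,\qquad \mathrm{TV}\big(\sigma_i^t(\cdot\mid h),\sigma^0\big)\le b_*q\,\omega.\tag{6}$$

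Indeed, each probability is within a factor $e^\omega$ of $1/|A_i|$. Since the copies are equally likely, the distance is at most $\sum_{a\in B_i}\big|\sigma_i^t(a\mid h)-1/|A_i|\big|\le b_*(e^\omega-1)/m$.

Let $e_i^t(h,j)$ be the largest such distance over nonterminal histories $j$ stages below $h$, or 0 if there are none. Put $E_i^t(h)=\sum_{j\ge0}e_i^t(h,j)$. The expected payoff of a stage differs from 0 by at most the sum of the two players' distances from uniform. Lemma 1 therefore gives

$$|W_i^t(h)|\le\sum_{s<t}w_i^s(h)\big(E_i^t(h)+E_{-i}^s(h)\big).\tag{7}$$

Substituting this into (2), with maxima over the children $h'$ of $h$, gives

$$\omega_i^t(h)\le\sum_{s<t}w_i^s(h)\Big(1+2\max_{h'}E_i^t(h')+2\max_{h'}E_{-i}^s(h')\Big).\tag{8}$$

Define $\ell(\tau)=\min\{j\ge0:\tau q^j\le\mu\}$. It is 0 for $\tau\le\mu$. For $\tau>\mu$ it satisfies $1\le\ell(\tau)\le1+2(\ln\tau)/\lambda\le\tau$.

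**Lemma 2.** *Let $h$ be a history and write $\ell^s=\ell(\tau_{-i}^s(h))$. Suppose that*

$$\sum_{s<t}w_i^s(h)(\ell^s+2)(2\ell^s+5)\le\lambda/2.\tag{9}$$

*Then for every $s\le t$,*

$$E_i^s(h)\le\varepsilon,\qquad\sum_{j\ge\ell^s}e_{-i}^s(h,j)\le\varepsilon.$$

*Also, all action probabilities of $i$ in the subgame, and those of $-i$ at depths $j\ge\ell^s$, are at most $q$.*

When (9) holds we say that $i$ is *frozen* at $h$ through time $t$. If both clocks at $h$ are at most $\mu$ at time $t$, then both players are frozen, since $10\mu=\lambda/2$.

Proof. Assume all the claims at times before $s$. We may take $\varepsilon\le1$ and $q\le\frac12$.

For player $-i$, we show by backward induction on $j\ge\ell^s$ that $\omega_{-i}^s\le5\mu q^{j-\ell^s}$ at depth $j$. These bounds sum to at most $\lambda/2$. By (6), the bounds at greater depths give $E_{-i}^s\le\varepsilon$ at the children. Player $i$ had $E_i\le\varepsilon$ at all earlier times, so the bracket in (8) is at most 5. The clock of $-i$ at depth $j$ is at most $\tau_{-i}^s(h)q^j\le\mu q^{j-\ell^s}$. This completes the induction, and (6) gives the claims for $-i$.

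For player $i$, we show by backward induction on $j\ge0$ that at depth $j$

$$\omega_i^s\le\Omega_j:=\sum_{s'<s}w_i^{s'}(h)\,q^{(j-\ell^{s'})_+}(2\ell^{s'}+5).$$

Since $\sum_{j\ge0}q^{(j-\ell)_+}\le\ell+2$, (9) gives $\sum_j\Omega_j\le\lambda/2$. So the bounds at greater depths give $E_i^s\le\varepsilon$ at the children. At time $s'<s$, the opponent has $E_{-i}^{s'}\le\ell^{s'}+1$ at the children, and the weight of $i$ at depth $j$ is at most $w_i^{s'}(h)q^{(j-\ell^{s'})_+}$. Now (8) gives $\omega_i^s\le\Omega_j$, and (6) gives the claims for $i$. □

### A.2 The Path of Play

Let $h_k$ be the history consisting of $k$ plays of $(c_1,c_2)$. Write $\tau_{i,k}^s=\tau_i^s(h_k)$ and $\bar\tau_k^s=\max_i\tau_{i,k}^s$. These clocks are nondecreasing in $s$ and nonincreasing in $k$. We maintain three invariants, for both players.

**(I1)** If $k\le N-2$ and $\bar\tau_k^s>\mu$, then $\sigma_i^s(a\mid h_k)\le e^{-\beta\bar\tau_k^s}$ for each action $a\ne c_i$ of $G_m$.

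**(I2)** If $k\le N-2$ and $\bar\tau_{k+1}^s>\mu$, then $1-\sigma_i^s(c\mid h_k)\le e^{-\beta\bar\tau_k^s}$.

**(I3)** If $k\le N-1$, then $|\tau_{1,k}^s-\tau_{2,k}^s|\le1$.

Call $t$ *good* if (I1) and (I2) hold for all $s<t$ and (I3) holds for all $s\le t$. Time 0 is good. We assume from now on that $t$ is good and show that $t+1$ is good. Times before $t$ are also good, so the lemmas below apply to them too.

Fix $k\le N-1$. By (I3) and $\eta\le1$, the times $s\le t$ at which $\bar\tau_k^s$ lies in a given unit interval have total weight at most 3. So for every $\varphi\ge0$,

$$\sum_{s\le t}w_i^s(h_k)\varphi(\bar\tau_k^s)\le3\sum_{n\ge0}\sup_{[n,n+1]}\varphi.\tag{10}$$

In particular,

$$\sum_{s\le t:\ \bar\tau_k^s>\mu}w_i^s(h_k)\,(\bar\tau_k^s)^2e^{-\beta\bar\tau_k^s}=o(1).\tag{11}$$

For fixed $i$, $k$ and $t$, write $\tau(b)=\tau_i^t(h_k.(a,b))$, which does not depend on $a$. Split the clock $\tau_{i,k}^t$ into

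$$J_i^t=\sum_{b\in X_{-i}}\tau(b),\qquad R_i^t=\sum_{b\in B_{-i}}\tau(b).$$

Note that $\tau(c)=\tau_{i,k+1}^t$. Call stage $k$ *myopic* at time $t$ if $k=N-1$ or $\bar\tau_{k+1}^t\le\mu$.

**Lemma 3.** *(a) If $k\le N-2$ and $b\ne c_{-i}$, then $\tau(b)=o(1)$, and $i$ is frozen through time $t$ at $h_k.(a,b)$ for every $a$.*

*(b) For $k\le N-1$ and every $a$,*

$$Q_i^t(h_k,a)=\sum_b\tau(b)u_i(a,b)+W_i^t(h_k.(a,c))+o(1).\tag{12}$$

*If the stage is myopic, the term $W_i^t(h_k.(a,c))$ is also $o(1)$.*

Proof. (a) At $h_k.(a,b)$ the weight of time $s$ is $w_i^s(h_k)\sigma_{-i}^s(b\mid h_k)$, and $\ell^s\le\ell(\bar\tau_k^s)$. While $\bar\tau_k^s\le\mu$, we have $\ell^s=0$, and Lemma 2 at $h_k$ gives $\sigma_{-i}^s(b\mid h_k)\le q$. These times contribute at most $10q(\mu+1)$ to the sum in (9). The other times contribute $o(1)$ by (I1) and (11). So the sum is $o(1)$, and it is an upper bound on $\tau(b)$.

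(b) For $k=N-1$ all the $W$ terms in (2) vanish. Let $k\le N-2$ and $b\ne c$. The opponent's clock at $h_k.(a,b)$ is $\tau_{-i,k+1}^s$ if $a=c$, and is $o(1)$ otherwise. By (a), Lemma 2 and (7),

$$\sum_{b\ne c}|W_i^t(h_k.(a,b))|\le\sum_{s<t}w_i^s(h_k)\big(1-\sigma_{-i}^s(c\mid h_k)\big)\big(2\varepsilon+\ell(\bar\tau_{k+1}^s)\big).$$

When $\bar\tau_k^s>\mu$, (I1) bounds the middle factor by $\min\{1,2me^{-\beta\bar\tau_k^s}\}$. So by (10), the terms with $2\varepsilon$ total $O(\varepsilon\lambda)=o(1)$. The terms with $\ell$ vanish unless $\bar\tau_{k+1}^s>\mu$, and they total $o(1)$ by (I2) and (11). This proves (12).

If $\bar\tau_{k+1}^t\le\mu$, then both clocks at $h_k.(a,c)$ are at most $\mu$. Lemma 2 and (7) give $|W_i^t(h_k.(a,c))|\le2\varepsilon\mu=o(1)$. □

The next lemma shows that each stage delays the following one by about $\Lambda$.

**Lemma 4.** *For $k\le N-1$ we have $J_i^t=\min\{\tau_{i,k}^t,\Lambda\}+O(1)$. For $k\le N-2$,*

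$$\tau_{i,k+1}^t=(\tau_{i,k}^t-\Lambda)_++O(1).\tag{13}$$

Proof. We first bound $J_i^t$ from below. Suppose $s\le t$ and $R_1^s,R_2^s\le1$. Then the stage is myopic at time $s$. Since $\gamma_i>0$, (12) gives $Q_i^s(h_k,a)-Q_i^s(h_k,x)\le g\bar\tau_k^s+2$ for all $a\in B_i$. Hence for both players

$$\sigma_i^s(B_i\mid h_k)=O\big(e^{g(\bar\tau_k^s-\Lambda)}\big).$$

If $R_1^t,R_2^t\le1$, then $J_i^t\ge\tau_{i,k}^t-1$. Otherwise let $s\le t$ be the first time at which one of them exceeds 1. Summing the displayed bound over earlier times with (10) gives $1=O(e^{g(\bar\tau_k^s-\Lambda)})$, so $\bar\tau_k^s\ge\Lambda-O(1)$. Both $R_i^s$ are at most 2, and so $J_i^t\ge J_i^s\ge\Lambda-O(1)$.

For the upper bound, $J_i^t\le\tau_{i,k}^t$ is immediate. The times with $\bar\tau_k^s<\Lambda$ contribute at most $\Lambda+1$ to $J_i^t$. Take $s<t$ with $\bar\tau_k^s\ge\Lambda$. If the stage is myopic at time $s$, then (12) and the lower bound give

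$$Q_{-i}^s(h_k,c)-Q_{-i}^s(h_k,x)\ge gJ_{-i}^s+g_0R_{-i}^s-o(1)\ge\lambda+g_0(\bar\tau_k^s-\Lambda)-O(1).$$

Thus $\sigma_{-i}^s(X_{-i}\mid h_k)=O(e^{-g_0(\bar\tau_k^s-\Lambda)})$. If the stage is not myopic, this probability is at most $e^{-\beta\bar\tau_k^s}$ by (I2). By (10), all these times together contribute $O(1)$.

Finally, Lemma 3(a) gives $\tau_{i,k+1}^t=R_i^t-o(1)$ for $k\le N-2$, which proves (13). □

### A.3 The Cost of Deviating

**Lemma 5.** *Let $k\le N-2$, $a\ne c_i$ and $\tau'=\tau_{i,k+1}^t$. Then*

$$W_i^t(h_{k+1})-W_i^t(h_k.(a,c))\ge\kappa_i(\tau'-\Lambda)_+-O(1)-o(\tau').$$

Proof. We omit $i$ and $t$ from the notation. Put $\rho=\min_{b\in B_{-i}}u_i(c,b)$. Then $\rho=g+\kappa_i+O(1/m)\ge g$.

We begin with the values on the path. For $j\le N-1$, (3) and (12) give

$$W(h_j)\ge Q(h_j,c)-\ln|A_i|\ge gJ-\lambda+\rho R+W(h_{j+1})-o(1),$$

where $J$ and $R$ refer to stage $j$. By Lemma 4 there is a constant $C_1$ such that

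$$W(h_j)\ge\rho(\tau_j-\Lambda)+W(h_{j+1})-C_1\qquad\text{if }\tau_j\ge\Lambda.\tag{14}$$

If $\tau_j>\Lambda+C_1/g$, it follows that $W(h_j)\ge W(h_{j+1})$. If $\tau_j\le\Lambda+C_1/g$, then Lemma 4 and (I3) give $R=O(1)$ for both players, so the stage is myopic. In that case

$$W(h_j)\ge Q(h_j,x)+\ln(m/|A_i|)\ge-R-o(1)\ge-C_2$$

for a constant $C_2>0$. Since $W(h_N)=0$, backward induction gives $W(h_j)\ge-C_2$ for every $j$.

Now let $h'=h_k.(a,c)$. The opponent is frozen at $h'$ by Lemma 3(a), and the clock of $i$ there is $\tau'$.

*Case 1: $\tau'\le\lambda^2$.* The bounds above give $W(h_{k+1})\ge\rho(\tau'-\Lambda)_+-O(1)$. Since $\ell(\tau')\le1$, Lemma 2 gives $E\le\varepsilon$ for both players at the children of $h'$, at all times up to $t$. By (2) and (7), $Q(h',a')\le\tau'(u_i(a',\sigma^0)+3\varepsilon)$. By (5), this is at most $o(1)$ for $a'\in X_i$ and at most $g\tau'+o(1)$ for $a'\in B_i$. Therefore

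$$W(h')\le\ln\big(1+b_*e^{g\tau'}/m\big)+o(1)\le g(\tau'-\Lambda)_++O(1).$$

Subtracting gives the claim.

*Case 2: $\tau'>\lambda^2$.* Let $n=\min\{\ell(\tau'),N-k-1\}\ge1$. Then $n\lambda\le\lambda+2\ln\tau'=o(\tau')$. By (13), the clocks at $h_{k+1},\dots,h_{k+n}$ all equal $(1-o(1))\tau'$. Applying (14) $n$ times, and then $W(h_{k+n+1})\ge-C_2$, gives

$$W(h_{k+1})\ge n(\rho-o(1))\tau'.$$

Below $h'$, the opponent's distances from uniform sum to at most $\varepsilon$. So do those of $i$ after the first $n$ stages. Lemma 1 and (5) give

$$W(h')\le\tau'\big(n(g+O(1/m))+2\varepsilon\big)=n(g+o(1))\tau'.$$

The difference is at least $n(\kappa_i-o(1))\tau'\ge(\kappa_i-o(1))\tau'$. □

### A.4 Closing the Induction

**Lemma 6.** *(I1) and (I2) hold at time $t$.*

Proof. Let $k\le N-2$ and $\bar\tau=\bar\tau_k^t>\mu$, so that $O(1)$ terms are $o(\bar\tau)$. Equation (12), Lemmas 3(a), 4 and 5, and (I3) give, for every $a\ne c_i$,

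$$Q_i^t(h_k,c)-Q_i^t(h_k,a)\ge F_a(\bar\tau)-o(\bar\tau),$$

with $F_a$ as in (4). This function is piecewise linear, with breakpoints $\Lambda$ and $2\Lambda$. Its values at $0$, $\Lambda$ and $2\Lambda$ are $0$, $\gamma_i(a)\Lambda$ and $(\gamma_i(a)-\delta_i(a))\Lambda$, and its final slope is $\kappa_i-\delta_i(a)$. Hence $F_a(\bar\tau)\ge2\beta\bar\tau$ and

$$\sigma_i^t(a\mid h_k)\le e^{-(2\beta-o(1))\bar\tau}.\tag{15}$$

This proves (I1).

Suppose also that $\bar\tau_{k+1}^t>\mu$. By (13), $\bar\tau\ge\Lambda+\mu-O(1)$. As $\Lambda=20\mu/g$, we get $\bar\tau-\Lambda\ge g\bar\tau/22$. Therefore

$$F_x(\bar\tau)-\lambda\ge g'(\bar\tau-\Lambda)\ge2\beta\bar\tau.$$

So the bound in (15) holds for the total probability of all $m$ copies. Adding (15) over the actions in $B_i\setminus\{c_i\}$ proves (I2). □

We record a consequence. Suppose $s\le t$, $k\le N-1$ and $\bar\tau_k^s>\mu$. Then (I2) applies at every stage $j<k$, and (13) gives $\bar\tau_j^s\ge\bar\tau_{j+1}^s+1$ there. Summing a geometric series yields

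$$1-\pi_i^s(h_k)\le\sum_{j<k}e^{-\beta\bar\tau_j^s}=O\big(e^{-\beta\bar\tau_k^s}\big).\tag{16}$$

**Lemma 7.** *(I3) holds at time $t+1$.*

Proof. If $G$ is symmetric, the two clocks at each $h_k$ are equal. At $h_0$ they are equal in any game. So assume $g'\ge3g$, fix $k\le N-2$, and put $d^s=\tau_{1,k+1}^s-\tau_{2,k+1}^s$. With $y_i^s=\sigma_i^s(c\mid h_k)$,

$$d^{s+1}-d^s=\eta\big(\pi_2^s(h_k)y_2^s-\pi_1^s(h_k)y_1^s\big).$$

The times $s\le t$ fall into three consecutive intervals, some possibly empty.

In the first interval $\bar\tau_k^s\le\mu$. Then $y_i^s\le q$ by Lemma 2, so the increments have total absolute value at most $2q(\mu+1)=o(1)$.

At later times, (16) gives $\pi_i^s(h_k)\ge\frac12$, so $\eta\le2w_i^s(h_k)$. By (11), errors of size $O(\eta e^{-\beta\bar\tau_k^s})$ at these times sum to $o(1)$. Up to such an error, the increment is $\eta(y_2^s-y_1^s)$. In the third interval, where $\bar\tau_{k+1}^s>\mu$, (I2) shows that the whole increment is such an error.

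In the second interval $\bar\tau_k^s>\mu\ge\bar\tau_{k+1}^s$, so the stage is myopic. Let $S(z)=1/(1+e^{-z})$ and $z_i=Q_i^s(h_k,c)-Q_i^s(h_k,x)-\lambda$. By (I1), $y_i^s=S(z_i)+O(e^{-\beta\bar\tau_k^s})$. By Lemma 3,

$$z_i=g\tau_{i,k}^s+(g'-g)\tau_{i,k+1}^s-\lambda+o(1).$$

Hence $z_1-z_2=(g'-g)(d^s-\xi^s)$, where (I3) gives

$$|\xi^s|\le\frac{g+o(1)}{g'-g}\le\frac12+o(1).$$

By the mean value theorem, $\eta(S(z_2)-S(z_1))=\nu^s(\xi^s-d^s)$ for some $\nu^s\in[0,1]$.

So, apart from errors that sum to $o(1)$, each step either leaves $d^s$ unchanged or replaces it by a convex combination of $d^s$ and $\xi^s$. Since $d^0=0$, we conclude that $|d^{t+1}|\le\frac12+o(1)\le1$. □

**Proof of Theorem 2.** By Lemmas 6 and 7, every time is good. Part (b) follows from Lemma 3(a) and Lemma 2.

Part (a) is trivial if $\eta t<2N\Lambda$. Otherwise, $\bar\tau_0^t=\eta t$ and (13) give

$$\bar\tau_{N-1}^t\ge\eta t-2(N-1)\Lambda\ge2\Lambda>\mu.$$

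By (16),

$$1-\pi_1^t(h_{N-1})\pi_2^t(h_{N-1})\le O(e^{-2\beta\Lambda})\,e^{-\beta(\eta t-2N\Lambda)}\le e^{-\beta(\eta t-2N\Lambda)}$$

for large $m$, which is the stated bound. □
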